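\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem*{nonteo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\B}{\boldsymbol}
\newcommand{\C}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\dist}{dist}
\title{\bf Sharp Stability in Fuzzy Classification Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how $n$ individuals can aggregate fuzzy classifications of $m\geq3$ objects into $p\leq m$ categories.
For $p\geq 3$, Independence and Zero Unanimity are known to characterize the Weighted Arithmetic Means.
We show that if these axioms fail by at most $\eps$ and $\delta$ in total variation, then the aggregator is uniformly within $O(\eps+p\min\{\eps,\delta\}+(m-p+1)\delta)$ of such a mean.
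The implied constant is absolute, and the bound, truncated at $1$, has the right order for all values of the parameters.
We also find the right order for optimal aggregators when $m>p\geq2$, and for aggregators that are nearly unanimous on two cyclically shifted classifications when $n\geq p\geq3$.
Finally, for $p\geq3$, exact Independence and a weak sovereignty condition characterize the weighted means of relabelled classifications.

\noindent{\it Keywords}: Classification Aggregation; Weighted Arithmetic Mean; Approximate Independence; Stability.

\noindent{\it JEL Classification}: D71.
\end{abstract}

\section{Introduction}
The axiomatic analysis of collective classification began with the Group Identification Problem of \citet{kasher}.
\citet{maniquet} consider individuals who sort $m$ objects into $p$ categories, leaving none empty.
They prove that, for $m\geq p\geq3$, only dictatorships respect unanimous opinions and treat each object independently.
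\citet{cailloux} replace unanimity by citizen sovereignty, as \citet{wilson} did for preferences, and obtain dictatorships up to a relabelling of the categories.

When objects can belong to categories to a degree, the conclusion depends on what it means to fill a category.
Under the strong requirement of \citet{alcantud}, the impossibility persists.
\citet{fioravanti} asks only that each category receive a total degree of at least one.
His main theorem says that, for $m\geq3$, Optimality, Independence, Zero Unanimity, and Non-Dictatorship characterize the Weighted Arithmetic Means (WAMs) with non-degenerate weights.
The strongest version of this theorem that we know of is due to \citet{meng}, who also treats infinite populations and unequal minimum totals.
Meng shows that for $p\geq 3$ Optimality is redundant, and that Zero Unanimity can be replaced by unanimity on two specified crisp classifications.

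These characterizations need the axioms to hold exactly.
Think of a committee that divides the time of $m$ workers among $p$ tasks, and then adjusts the schedules slightly so that they consist of whole shifts and still cover every task.
The adjustment for one worker depends on the proposals for the others, so Independence fails and the theorems no longer apply.
It is not obvious that such a failure is harmless.
Many small adjustments could pay for one large departure from averaging, and the errors could accumulate over individuals, objects, and categories.

We determine how much they accumulate.
Suppose that the opinions on other objects can move at most a share $\eps$ of any object, and that unanimity holds up to a share $\delta$.
For $m\geq3$, the largest possible distance to the family of WAMs is $\min\{1,\rho\}$ up to absolute constant factors, where $\rho$ is as follows (Theorems~\ref{main} and~\ref{sharp}).
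\begin{center}
\small
\begin{tabular}{lll}
\hline
Further assumptions & Range & $\rho$\\
\hline
$\delta$-Zero Unanimity & $m\geq p\geq3$ & $\eps+p\min\{\eps,\delta\}+(m-p+1)\delta$\\
$\delta$-Zero Unanimity, Optimality & $m>p\geq2$ & $\eps+p\min\{\eps,\delta\}$\\
$\delta$-Two-Plan Unanimity & $m\geq p\geq3$ & $m(\eps+\delta)$\\
\hline
\end{tabular}
\end{center}
The lower bound in the last row assumes $n\geq p$.
All the other bounds hold for every number $n$ of individuals.
The case $\eps=\delta=0$ gives Fioravanti's theorem and, for finite populations, the two improvements by Meng just described.
Under exact Zero Unanimity, the first two rows give an error of order $\eps$, whatever the size of the problem.
The table also separates sets of axioms that are equivalent in exact form.
For example, with $\delta=0$, testing unanimity on only two plans costs a factor of order $m$.

We strengthen the exact characterization as well.
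For $p\geq3$, Theorem~\ref{wilson} assumes Independence and a weak condition on the range of the aggregator, but neither Optimality nor any form of unanimity.
The aggregator must then relabel the categories of each individual and take a WAM.

Approximate axioms have been studied in neighbouring models.
\citet{filmus} proves a quantitative impossibility theorem for crisp classifications, in which the outcome fills every category with high probability.
\citet{nehama} and \citet{falik} relax independence in judgment and preference aggregation.
These results concern random profiles of discrete opinions, while our bounds hold at every profile.
\citet{nascimento} characterizes when a given probability is close to an average of other given probabilities.
Here, a single set of weights has to work for all profiles and all objects.

Our proof keeps the reduction to Cauchy's equation used by \citet{aczel}.
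The theorem of \citet{kalton} on nearly additive set functions removes the dependence on $n$.
To get the right dependence on $m$ and $p$, we treat a whole set of categories at once, using profiles in which all but three objects lie entirely inside or entirely outside that set.

Section~\ref{basic} introduces the model and the axioms.
Section~\ref{results} contains the results, with the matching examples in Subsection~\ref{examples}.
Section~\ref{remarks} concludes.

\section{Basic Notions and Axioms}\label{basic}
We use the model of \citet{fioravanti}.
There are individuals $N=\{1,\ldots,n\}$, objects $X=\{x_1,\ldots,x_m\}$, and categories $P=\{1,\ldots,p\}$.
Throughout, $n\geq1$, $m\geq3$, and $m\geq p\geq2$.
Let $\Delta$ be the set of probability vectors on $P$, with unit vectors $e_t$.
For $T\subseteq P$, write $\bar T=P\setminus T$ and $a_T=\sum_{t\in T}a_t$.
The total variation distance on $\Delta$ is
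$$d(a,b)=\tfrac12\|a-b\|_1=\max_{T\subseteq P}|a_T-b_T|.$$

A {\it fuzzy classification} is a map $c:X\to\Delta$ with $\sum_{x}c(x)_t\geq1$ for each $t\in P$, and $\C C$ is the set of these maps.
A classification is {\it crisp} if its values are unit vectors, and we then identify it with a surjection $u:X\to P$.
A {\it fuzzy classification aggregation function} (FCAF) is a map $\alpha:\C C^N\to\C C$, and the elements $\B c=(c_1,\ldots,c_n)$ of its domain are {\it profiles}.

A {\it report} is an $N\times P$ matrix $A$ whose rows $A_i$ lie in $\Delta$.
The report on $x$ in the profile $\B c$ is the matrix $\B c^x$ with rows $c_i(x)$.
For any $N\times P$ matrix $A$, let $A_T\in\mathbb R^N$ be the sum of its columns in $T$, and let $A|_T$ be the matrix obtained by setting the other columns to zero.
We write $J$ for the matrix of ones, $E_t$ for the report with all rows $e_t$, and $\zero,\one$ for the constant vectors in $\mathbb R^N$.
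Every report $A$ can occur on every object: give $p-1$ other objects the report $(J-A)/(p-1)$, and give the rest any reports.

A {\it set of weights} is a probability vector $\B w$ on $N$, and it is {\it degenerate} if it is a unit vector.
The corresponding WAM is $\alpha_{\B w}(\B c)=\sum_iw_ic_i$.
Degenerate weights give the {\it dictatorships}, and equal weights give the {\it Arithmetic Mean}.
We compare aggregators by
$$\dist(\alpha,\beta)=\sup_{\B c,\,x}d\big(\alpha(\B c)(x),\beta(\B c)(x)\big),\qquad D(\alpha)=\inf_{\B w}\dist(\alpha,\alpha_{\B w}).$$

The first axiom asks that an agreed total be respected. It is automatic when $m=p$.
\begin{defi}[Optimality]
An FCAF is optimal if, for every $\B c$, $t$, and $h$, the equalities $\sum_xc_i(x)_t=h$ for all $i\in N$ imply $\sum_x\alpha(\B c)(x)_t=h$.
\end{defi}
Let $\eps,\delta\in[0,1]$.
The next axiom limits the effect that the opinions on other objects can have on a given object.
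\begin{defi}[$\eps$-Independence]
An FCAF is $\eps$-independent if $d(\alpha(\B c)(x),\alpha(\B b)(x))\leq\eps$ for all objects $x$ and profiles $\B c,\B b$ with $\B c^x=\B b^x$.
\end{defi}
We also limit the share of an object that goes to categories in which nobody places it.
\begin{defi}[$\delta$-Zero Unanimity]
An FCAF is $\delta$-zero unanimous if $\alpha(\B c)(x)_T\leq\delta$ for all $\B c$, $x$, and $T\subseteq P$ with $\B c^x_T=\zero$.
\end{defi}
For $\eps=0$ and $\delta=0$, these are the usual {\it Independence} and {\it Zero Unanimity}.
A weaker unanimity requirement looks at only two profiles.
For a crisp classification $u$, define $u^+(x)=u(x)+1$, reading the categories modulo $p$.
\begin{defi}[$\delta$-Two-Plan Unanimity]
An FCAF is $\delta$-two-plan unanimous if there is a crisp classification $u$ such that $d(\alpha(v,\ldots,v)(x),e_{v(x)})\leq\delta$ for both $v\in\{u,u^+\}$ and all $x\in X$.
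\end{defi}
The two tests of \citet{meng} are the case $\delta=0$ and $u(x_j)\equiv j \pmod p$.
Our last axiom concerns only the outcomes that can be reached, regardless of the opinions that lead to them.
\begin{defi}[Weak Sovereignty]
An FCAF is weakly sovereign if its range contains a crisp classification $u$ such that, for each $x\in X$, some profile $\B c$ has $\alpha(\B c)(x)_{u(x)}=0$.
\end{defi}
This holds, for instance, if the range contains two crisp classifications that differ on every object.

\section{Results}\label{results}
The known exact results can be summarized as follows.
\begin{nonteo}{\em \citep{fioravanti,meng}}
An optimal, independent, and zero unanimous FCAF is a WAM.
If $p\geq3$, an independent FCAF is a WAM as soon as it is zero unanimous or passes Meng's two tests.
\end{nonteo}
Our main theorem contains these statements, and its proof does not use them.
\begin{teo}\label{main}
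Let $m\geq3$, let $\alpha$ be an $\eps$-independent FCAF, and put $\mu=\min\{\eps,\delta\}$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $m\geq p\geq3$, $\alpha$ is $\delta$-zero unanimous, and $\rho=\eps+p\mu+(m-p+1)\delta$.
\item[(b)] $m>p\geq2$, $\alpha$ is optimal and $\delta$-zero unanimous, and $\rho=\eps+p\mu$.
\item[(c)] $m\geq p\geq3$, $\alpha$ is $\delta$-two-plan unanimous, and $\rho=m(\eps+\delta)$.
\end{itemize}
Then there is a set of weights $\B w$ with $\dist(\alpha,\alpha_{\B w})\leq8000\rho$.
\end{teo}

We rely on one outside result, which we state for finite sets.
\begin{nonteo}{\em \citep{kalton}}
Let $\nu:2^N\to\mathbb R$ satisfy $\nu(\emptyset)=0$ and $|\nu(I\cup I')-\nu(I)-\nu(I')|\leq\tau$ for all disjoint $I,I'\subseteq N$.
Then there is $v\in\mathbb R^N$ with $|\nu(I)-\sum_{i\in I}v_i|\leq45\tau$ for all $I\subseteq N$.
\end{nonteo}
The passage from sets to vectors is standard. We include it in the form that we need.

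\begin{lem}\label{cube}
Let $g:[0,1]^N\to[0,1]$ satisfy $g(\one)\geq1-\tau$, and suppose that $|g(z+z')-g(z)-g(z')|\leq\tau$ whenever $z,z',z+z'\in[0,1]^N$.
Then some set of weights $\B w$ satisfies $|g(z)-\B w\cdot z|\leq140\tau$ for all $z$.
\end{lem}
\begin{proof}
Let $\one_I$ be the indicator vector of $I$.
Apply the Kalton--Roberts theorem with $\nu(\emptyset)=0$ and $\nu(I)=g(\one_I)$ for $I\neq\emptyset$, and put $h(z)=g(z)-v\cdot z$.
Since $g(\zero)\leq\tau$, we have $|h(\one_I)|\leq45\tau$ for every $I$.
The function $h$ is bounded and satisfies the same additivity inequality as $g$.
In particular, $|h(z/2)-h(z)/2|\leq\tau/2$.

Given $z$, let $I=\{i:z_i\geq1/2\}$ and $z'=2z-\one_I\in[0,1]^N$.
From $z=\one_I/2+z'/2$ we get
$$|h(z)|\leq\tfrac12|h(\one_I)|+\tfrac12|h(z')|+2\tau .$$
Taking suprema gives $\sup|h|\leq49\tau$.

Write $v=v^+-v^-$ for the positive and negative parts.
Evaluating $h$ at the indicators of $\{i:v_i<0\}$, $\{i:v_i>0\}$, and $N$ gives $\|v^-\|_1\leq45\tau$ and $1-46\tau\leq\|v^+\|_1\leq1+45\tau$.
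Let $\B w=v^+/\|v^+\|_1$, or any set of weights if $v^+=0$.
Then $\|\B w-v^+\|_1\leq46\tau$, so $|g(z)-\B w\cdot z|\leq(49+45+46)\tau$.
\end{proof}

Now let $\alpha$ satisfy the hypotheses of Theorem~\ref{main}.
For each object $x$ and report $A$, choose one profile with report $A$ on $x$, and let $f_x(A)\in\Delta$ be the outcome for $x$ at that profile.
By $\eps$-Independence,
\begin{equation}\label{close}
d\big(\alpha(\B c)(x),f_x(\B c^x)\big)\leq\eps\quad\text{for all $\B c$ and $x$.}
\end{equation}
In case (c), we say that the categories $u(x)$ and $u(x)+1$ are {\it tested} for $x$.
If $t$ is tested for $x$, then
\begin{equation}\label{tested}
\alpha(\B c)(x)_t\geq1-\eps-\delta\quad\text{whenever }\B c^x=E_t,
\end{equation}
and in particular $f_x(E_t)_t\geq1-\eps-\delta$.

Until the end of the proof of Theorem~\ref{main}, $T$ is a non-empty proper subset of $P$.
A report $A$ is {\it $T$-pure} if $A_T=\zero$ or $A_T=\one$.
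A {\it block} is a set $Y$ of $p$ objects with reports $(A^y)_{y\in Y}$ whose sum is $J$.
When $p=2$, we also admit as a block three objects with reports whose sum has all rows equal to $(1,2)$.
In either case, $\sigma$ denotes the common row of the sum.
A block already fills every category, so any reports on the remaining {\it spare} objects complete it to a profile.
Bounding a sum from both sides by placing the spare objects in different categories is a device that also appears in \citet[proof of Theorem 2]{meng}.

\begin{lem}\label{block}
If at most three reports of a block are not $T$-pure, then
$$\Big|\sum_{y\in Y}f_y(A^y)_T-\sigma_T\Big|\leq3\rho .$$
\end{lem}
\begin{proof}
Replacing $T$ by $\bar T$ preserves purity and changes the sign of the expression inside the absolute value.
So it suffices to prove a one-sided bound for every $T$.

In cases (a) and (b), let $\B c$ complete the block by giving each spare object the report $E_t$, for some $t\notin T$.
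If $A^y$ is $T$-pure, then $f_y(A^y)_T$ and $\alpha(\B c)(y)_T$ both lie in $[0,\delta]$ or both lie in $[1-\delta,1]$.
Together with (\ref{close}), this shows that they differ by at most $\mu$.
Using (\ref{close}) alone for the other reports, we obtain
$$\Big|\sum_{y\in Y}f_y(A^y)_T-\sum_{y\in Y}\alpha(\B c)(y)_T\Big|\leq3\eps+p\mu .$$
In case (a), the social total on $T$ is at least $|T|=\sigma_T$, and each spare object contributes at most $\delta$ to it.
Hence $\sum_{y\in Y}\alpha(\B c)(y)_T\geq\sigma_T-(m-p)\delta$, which gives the lower bound.
In case (b), Optimality makes the social total on $T$ equal to $\sigma_T$.
Hence $\sum_{y\in Y}\alpha(\B c)(y)_T\leq\sigma_T$, which gives the upper bound.

In case (c), use a proper three-colouring of the cycle on $P$ to partition $T$ into at most three sets, none containing two cyclically consecutive categories.
Let $Q$ be one of them.
Each spare object has a tested category $t\notin Q$, and we give it the report $E_t$.
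The social total on $Q$ is at least $|Q|$, so (\ref{close}) and (\ref{tested}) yield
$$\sum_{y\in Y}f_y(A^y)_Q\geq|Q|-(m-p)(\eps+\delta)-p\eps\geq|Q|-\rho .$$
Adding over the parts gives the lower bound.
\end{proof}

Cases (b) and (c) of the next lemma are quantitative versions of Lemmas 4 and 6 of \citet{meng}, and the assignment along the cycle is taken from the latter.

\begin{lem}\label{zero}
If $A_T=\zero$, then $f_x(A)_T\leq4\rho$ for every $x\in X$.
\end{lem}
\begin{proof}
In case (a), we have $f_x(A)_T\leq\delta\leq\rho$.

In case (b), give the reports $E_1,\ldots,E_p$ to a set $Y$ of $p$ objects other than $x$.
Fix $s\in T$ and $t\notin T$.
Let $\B b$ give $E_s$ to all objects outside $Y$.
Let $\B c$ give $A$ to $x$, and $E_t$ to the other objects outside $Y$.
Optimality, applied to the categories of $\bar T$ at $\B b$ and to those of $T$ at $\B c$, gives
$$\sum_{y\in Y}\alpha(\B b)(y)_T\geq p-|\bar T|=|T|,\qquad \alpha(\B c)(x)_T+\sum_{y\in Y}\alpha(\B c)(y)_T\leq|T| .$$
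The two sums differ by at most $p\eps$, so $\alpha(\B c)(x)_T\leq p\eps$.
Thus $f_x(A)_T\leq\min\{\delta,(p+1)\eps\}\leq\eps+p\mu=\rho$.

In case (c), let $r=u(x)$, and choose objects $y_1,\ldots,y_{p-1}$ with $u(y_j)=r+j$.
Choose $k\in\{1,\ldots,p\}$ with $r+k\notin T$.
Match $y_j$ to the category $r+j$ if $j<k$, and to $r+j+1$ if $j\geq k$.
In this way every $t\in T$ is matched to its own object, different from $x$, for which $t$ is tested.
Give that object the report $E_t$, and give $x$ the report $A$.
Give $|\bar T|-1$ further objects the report $(J-A)|_{\bar T}/(|\bar T|-1)$; if $|\bar T|=1$, the numerator is zero and no object is needed.
This is a block of $T$-pure reports.
By (\ref{tested}) and Lemma~\ref{block},
$$f_x(A)_T+|T|(1-\eps-\delta)\leq|T|+3\rho,$$
and the claim follows from $|T|(\eps+\delta)\leq\rho$.
\end{proof}

For $z\in[0,1]^N$, let $R(z)$ be the report with first column $z$ and all other columns $(\one-z)/(p-1)$.
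A {\it split} of $T$ is a pair of reports $(A^1,A^2)$ with $A^1_T+A^2_T=\one$.
When $T=\{1\}$, we also count as splits the triples $(R(z^1),R(z^2),R(z^3))$ with $z^1+z^2+z^3=\one$.

\begin{lem}\label{split}
If $(A^1,\ldots,A^k)$ is a split of $T$ and $y_1,\ldots,y_k$ are distinct objects, then
$$\Big|\sum_{j=1}^kf_{y_j}(A^j)_T-1\Big|\leq14\rho .$$
\end{lem}
\begin{proof}
Let $S=\sum_jA^j$, so that $S_T=\one$ and $S_{\bar T}=(k-1)\one$.
If $k=3$ and $p=2$, the split is already a block.
Otherwise $S\leq J$: this is clear for $k=2$, and for $k=3$ the entries of $S$ are $1$ and $2/(p-1)$.
The rows of $(J-S)|_T$ then sum to $|T|-1$, and those of $(J-S)|_{\bar T}$ sum to $|\bar T|-k+1$.
Divide the first matrix equally among $|T|-1$ new objects, and the second equally among $|\bar T|-k+1$ others.
If one of these numbers is zero, so is the corresponding matrix.
This completes the split to a block by adding only $T$-pure reports.

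Now replace $A^1,\ldots,A^k$ by the $T$-pure reports
$$B^1=S|_T,\qquad B^2=\cdots=B^k=\frac{S|_{\bar T}}{k-1}.$$
Their sum is again $S$, so the same added reports give a second block.
Apply Lemma~\ref{block} to both blocks and subtract.
The terms of the added objects cancel, leaving
$$\Big|\sum_jf_{y_j}(A^j)_T-\sum_jf_{y_j}(B^j)_T\Big|\leq6\rho .$$
By Lemma~\ref{zero}, applied to $\bar T$ for $B^1$ and to $T$ for the others, the second sum lies in $[1-4\rho,1+8\rho]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\eta=14\rho$, and let $g_j(z)=f_{x_j}(R(z))_1$ for $j=1,2,3$.
Take $z,z',z''\in[0,1]^N$ with sum $\one$.
By Lemma~\ref{split}, each of the four numbers
\begin{align*}
&g_1(z)+g_2(z')+g_3(z''), && g_1(z+z')+g_3(z''),\\
&g_2(z')+g_3(\one-z'), && g_1(z')+g_3(\one-z')
\end{align*}
is within $\eta$ of $1$.
Hence $|g_1(z+z')-g_1(z)-g_1(z')|\leq4\eta$.
Also, $g_1(\one)\geq1-\eta$ by Lemma~\ref{zero}.
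Lemma~\ref{cube} with $\tau=4\eta$ now gives a set of weights $\B w$ such that
\begin{equation}\label{linear}
|g_1(z)-\B w\cdot z|\leq560\eta\quad\text{for all }z\in[0,1]^N.
\end{equation}

We show that these weights serve for every object and every set of categories.
Fix an object $x$, a report $A$, and a proper subset $T$ of $P$ with $1\in T$.
Put $z=A_T$, and choose a category $t\notin T$ and an object $y\notin\{x,x_1\}$.
Let $B$ be the report with rows $(1-z_i)e_1+z_ie_t$.
Then $(A,B)$ is a split of $T$ and $(R(z),B)$ is a split of $\{1\}$, so
$$|f_x(A)_T+f_y(B)_T-1|\leq\eta,\qquad|g_1(z)+f_y(B)_1-1|\leq\eta .$$
Moreover, $0\leq f_y(B)_T-f_y(B)_1\leq\eta$.
This is trivial if $T=\{1\}$, and otherwise it follows from Lemma~\ref{zero} for $T\setminus\{1\}$.
Thus $|f_x(A)_T-g_1(z)|\leq3\eta$, and (\ref{linear}) gives
$$|f_x(A)_T-\B w\cdot A_T|\leq563\eta .$$
By taking complements, the same holds when $1\notin T$.
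Therefore $d(f_x(A),\sum_iw_iA_i)\leq563\eta$.
Finally, (\ref{close}) gives $\dist(\alpha,\alpha_{\B w})\leq7882\rho+\eps\leq8000\rho$.
\end{proof}

If $\alpha$ is at distance greater than $8000\rho$ from every dictatorship, the weights must be non-degenerate.
With $\eps=\delta=0$, cases (a) and (b) thus give the non-trivial direction of Theorem 1 of \citet{fioravanti} in its whole range.
Taking $\delta=1$ in case (b) shows that, for $m>p$, an optimal and $\eps$-independent FCAF has $D(\alpha)\leq8000(p+1)\eps$, with no unanimity assumption.

An FCAF within distance $r$ of a WAM violates Independence by at most $2r$.
So, under exact Zero Unanimity, the failure of Independence measures the distance to the WAMs up to an absolute factor.
\begin{coro}
Let $\alpha$ be zero unanimous, and suppose that $p\geq3$ or that $\alpha$ is optimal.
If $\eps$ is the least number for which $\alpha$ is $\eps$-independent, then $\eps/2\leq D(\alpha)\leq8000\eps$.
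\end{coro}
Call $\alpha$ {\it anonymous} if permuting the individuals never changes the outcome.
In that case the convex function $\B w\mapsto\dist(\alpha,\alpha_{\B w})$ is symmetric, and so it is minimized by equal weights.
\begin{coro}
An anonymous FCAF that satisfies the hypotheses of Theorem~\ref{main} is within distance $8000\rho$ of the Arithmetic Mean.
\end{coro}

We next return to exact Independence and drop unanimity altogether.
The result is a fuzzy counterpart of the theorem of \citet{cailloux}.
\begin{teo}\label{wilson}
Let $m\geq p\geq3$.
An FCAF $\alpha$ satisfies Independence and Weak Sovereignty if, and only if, there are a set of weights $\B w$ and permutations $\pi_1,\ldots,\pi_n$ of $P$ such that
$$\alpha(\B c)(x)_t=\sum_{i\in N}w_i\,c_i(x)_{\pi_i(t)}\quad\text{for all $\B c$, $x$, and $t$.}$$
\end{teo}
\begin{proof}
The set $\C C$ is convex and invariant under permutations of the categories, so the formula defines an independent FCAF.
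It reaches any $c\in\C C$, by taking $c_i(x)_{\pi_i(t)}=c(x)_t$, and is therefore weakly sovereign.

Conversely, by Independence we can write $\alpha(\B c)(x)=f_x(\B c^x)$.
Let $u$ be as in Weak Sovereignty. Then
\begin{equation}\label{min}
\min_Af_x(A)_t=0\quad\text{for all $x$ and $t$,}
\end{equation}
where for $t\neq u(x)$ we use a profile with outcome $u$.
Given a block and a category $t$, give the spare objects reports that attain (\ref{min}).
It follows that $\sum_{y\in Y}f_y(A^y)_t\geq1$.
These $p$ sums add up to $p$, so each of them equals $1$.

We deduce that the maps $f_x$ are affine, in the manner of \citet{aczel}.
Let $U=J/p$, and put $\phi_x(H)=f_x(U+H)-f_x(U)$ whenever $U+H$ is a report.
For any set $Y$ of $p$ objects and any such matrices $H^y$,
\begin{equation}\label{pexider}
\sum_{y\in Y}H^y=0\quad\Longrightarrow\quad\sum_{y\in Y}\phi_y(H^y)=0 .
\end{equation}
Let $V$ be the space of $N\times P$ matrices with zero row sums, and let $W\subseteq V$ consist of those with entries in $[-1/p,1/p]$.
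For $H\in W$ and $x\neq y$, (\ref{pexider}) gives $\phi_x(H)=-\phi_y(-H)$.
As $m\geq3$, all the $\phi_x$ agree on $W$ with one odd function $\phi$.
As $p\geq3$, (\ref{pexider}) also gives $\phi(H+H')=\phi(H)+\phi(H')$ whenever $H,H',H+H'\in W$.
Hence $L(H)=k\phi(H/k)$, for any positive integer $k$ with $H/k\in W$, is a well-defined additive extension of $\phi$ to $V$.
It is bounded on $W$, so it is linear.
If $A$ is any report and $H=A-U$, then $-H/(p-1)\in W$.
Using this matrix for $p-1$ objects in (\ref{pexider}) gives $\phi_x(H)=L(H)$.

The maps $f_x$ are thus affine and differ by constants.
By (\ref{min}) they are all equal, say to $f$.
Write
$$f(A)_t=b_t+\sum_{i\in N}\sum_{s\in P}A_{is}M^i_{st}.$$
Since the rows of $A$ sum to one, we can arrange that $\min_sM^i_{st}=0$ for all $i$ and $t$.
Then $b_t=0$ by (\ref{min}).
Varying one row of $A$ in the identity $\sum_tf(A)_t=1$ shows that all rows of $M^i$ have the same sum $w_i\geq0$, and that $\sum_iw_i=1$.

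If $w_i=0$, then $M^i=0$ and any $\pi_i$ will do.
Suppose that $w_i>0$.
The outcome $u$ uses every category, so for each $t$ there is a report $A^t$ with $f(A^t)=e_t$.
Choose $\pi_i(t)$ in the support of row $i$ of $A^t$.
All coefficients are non-negative, so row $\pi_i(t)$ of $M^i$ must be $w_ie_t$.
Hence $\pi_i$ is injective, and therefore a permutation.
This determines every row of $M^i$ and gives the formula.
\end{proof}

If $\alpha(u,\ldots,u)=u$, we can take $A^t=E_t$ in the last step, and every $\pi_i$ can be taken to be the identity.
So one of Meng's two tests can be an arbitrary crisp classification, and the other can be replaced by a condition on the range.
\begin{coro}
Let $m\geq p\geq3$, and let $u$ be any crisp classification.
An independent FCAF is a WAM if, and only if, $\alpha(u,\ldots,u)=u$ and each object $x$ receives degree zero in the category $u(x)$ at some profile.
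\end{coro}

\subsection{Sharpness of the Results}\label{examples}
None of the three bounds in Theorem~\ref{main}, once truncated at $1$, can be improved by more than a constant factor.
\begin{teo}\label{sharp}
Fix a case of Theorem~\ref{main}, any $m$ and $p$ in its range, and any $\eps,\delta\in[0,1]$.
Let $n\geq1$ in cases (a) and (b), and $n\geq p$ in case (c).
Then some FCAF satisfies the hypotheses of that case and has $D(\alpha)\geq\frac1{48}\min\{1,\rho\}$.
\end{teo}
\begin{proof}
We give four constructions, each with a parameter $\theta\in[0,1]$.
The first three have the form $\alpha(\B c)=F(\frac1n\sum_ic_i)$ for a map $F:\C C\to\C C$.
Every WAM returns $c$ at $(c,\ldots,c)$, so for these rules $D(\alpha)\geq d(F(c)(x),c(x))$ for all $c$ and $x$.
Let $c^*$ be the classification with $c^*(x_1)=c^*(x_2)=(e_1+e_2)/2$ and $c^*(x_j)=e_{\min\{j,p\}}$ for $j\geq3$.

\begin{itemize}
\item[(i)] \emph{A single exchange} \citep[compare][proof of Theorem 4]{meng}.
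Let $F$ be the identity, except that at $c^*$ it adds $\frac\theta2(e_1-e_2)$ to $x_1$ and subtracts this vector from $x_2$.
The rule is optimal, zero unanimous, and $\theta$-independent, and $D(\alpha)\geq\theta/2$.

\item[(ii)] \emph{Errors that accumulate over categories.}
Put $\lambda=\min\{\theta/4,1/p\}$, and let $F(c)=c$ unless $c(x_1)=(1/p,\ldots,1/p)$.
In that case, do the following for each odd $t<p$.
Move an amount $\lambda$ of $x_1$ from $t+1$ to $t$.
For every $y\neq x_1$, move an amount $\lambda c(y)_t/h_t$ of $y$ from $t$ to $t+1$, where $h_t=\sum_{x\neq x_1}c(x)_t\geq1/2$.

All totals are preserved, so the rule is an optimal FCAF.
The outcome for $x_1$ depends only on $c(x_1)$ and stays in its support.
Every other object moves by at most $2\lambda\leq\theta/2$.
So the rule is $\theta$-independent and $\theta$-zero unanimous.
It reproduces every unanimous crisp classification, and
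$$D(\alpha)\geq\lfloor p/2\rfloor\lambda\geq\tfrac1{12}\min\{1,p\theta\}.$$

\item[(iii)] \emph{Errors that accumulate over objects.}
Replace $c(x_j)$ by $(1-\theta)c(x_j)+\theta e_j$ for $j\leq p$, and by $(1-\theta)c(x_j)+\theta e_1$ for $j>p$.
Every total is now at least $1$, and the first is at least $1+(m-p)\theta$.
If $c(x_2)=(e_1+e_2)/2$, move a further amount $\min\{(m-p)\theta,(1-\theta)/2\}$ of $x_2$ from category $1$ to category $2$.
The result $F(c)$ belongs to $\C C$.
The rule is independent and $\theta$-zero unanimous, and hence $\theta$-two-plan unanimous.
Looking at $x_2$ in $c^*$, we find
$$D(\alpha)\geq\min\{\tfrac\theta2+(m-p)\theta,\tfrac12\}\geq\tfrac12\min\{1,(m-p+1)\theta\}.$$
As a variant, redefine $F(c)=c$ for all crisp $c$.
This rule is $\theta$-independent, reproduces every unanimous crisp classification, and satisfies the same lower bound.

\item[(iv)] \emph{Errors that two plans do not detect.}
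Let $n\geq p$ and $\lambda=\min\{1,p\theta\}$.
Reading indices modulo $p$, define
$$\alpha(\B c)(x)=\frac1p\sum_{i=1}^p\Big(c_i(x)+\lambda\,c_i(x)_i\,(e_{i+1}-e_i)\Big).$$
If $h_{i,t}\geq1$ is the total of individual $i$ in category $t$, then the social total in $t$ is
$$\frac1p\Big(\sum_{i\leq p,\ i\neq t}h_{i,t}+(1-\lambda)h_{t,t}+\lambda h_{t-1,t-1}\Big)\geq1 .$$
So $\alpha$ is an independent FCAF.
Its outcome at the report $E_t$ is within $\lambda/p\leq\theta$ of $e_t$, so it is $\theta$-two-plan unanimous.
Consider the report in which each odd individual $i<p$ proposes $e_i$ and everyone else proposes $e_1$.
Every WAM gives the even categories degree zero, while $\alpha$ gives them $\lfloor p/2\rfloor\lambda/p$ in total.
Thus $D(\alpha)\geq\frac13\min\{1,p\theta\}$.
\end{itemize}

For the terms $\eps$, $p\mu$, and $(m-p+1)\delta$ of case (a), use (i), (ii), and (iii) with $\theta=\eps$, $\mu$, and $\delta$, respectively.
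The first two rules also cover case (b).
For the terms $p\eps$, $(m-p)\eps$, $(m-p)\delta$, and $p\delta$ of case (c), use (ii) and the variant of (iii) with $\theta=\eps$, and (iii) and (iv) with $\theta=\delta$.
In each case some term is at least $\rho/4$, and the corresponding rule has $D(\alpha)\geq\frac1{12}\min\{1,\rho/4\}$.
\end{proof}

The restriction $p\geq3$ is needed in cases (a) and (c) of Theorem~\ref{main} and in Theorem~\ref{wilson}.
For $m=3$ and $p=2$, \citet{fioravanti} considers the rule that copies $c_1(x)$ when it is a unit vector and returns $(\frac12,\frac12)$ otherwise.
It is independent and zero unanimous, but not affine.

Both parts of Weak Sovereignty are needed in Theorem~\ref{wilson}.
A constant rule with a crisp outcome is independent, but it never excludes an object from its category.
The independent FCAF given by $\alpha(\B c)(x)_t=(1-c_1(x)_t)/(p-1)$ can exclude any object from any category, but for $p\geq3$ it has no crisp outcome.

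\section{Final Remarks}\label{remarks}
We have shown that the characterization of the Weighted Arithmetic Means survives small violations of its axioms, with an error bound that does not depend on the number of individuals.
The axioms play different parts in this conclusion.
For $p\geq3$, a designer who never assigns an object to a category that everybody rejects can tolerate a small failure of Independence, however large the problem is.
Without Optimality, a small failure of Zero Unanimity can instead be amplified by the number of spare objects.
Optimality, although redundant in the exact theorem for $p\geq 3$, prevents this amplification.

Our bounds give the order of the error, but the constant $8000$ is too large for most numerical uses.
It can be lowered with the improvements of the Kalton--Roberts constant by \citet{feige} and \citet{ho}, and we do not know its best value.
We also leave open the sharp order in case (c) when $n<p$, and a sharp approximate version of Theorem~\ref{wilson}.

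\end{document}
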